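# A SHORT PROOF OF EXACT RECOVERY BY SEMIDEFINITE PROGRAMMING IN THE BINARY STOCHASTIC BLOCK MODEL WITH PARTIALLY REVEALED LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Esmaeili, Saad, and Nosratinia states that semidefinite programming (SDP) attains the exact recovery threshold of the binary symmetric Stochastic Block Model (SBM) when each label is revealed with probability $1-\epsilon$. We give a short proof of the full theorem from first principles. The constraints of the program merge all revealed nodes into a single vector, so only their average signed degree matters, and no Lagrange multiplier is needed for the side information. The random matrix theorem imported by the earlier proof is replaced by a two-term recursion for weighted walks. Beyond independence and the union bound, the only probabilistic tools are the inequalities of Markov and Jensen.

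***Index Terms*—** Community Detection, Semidefinite Programming, Exact Recovery, Revealed Labels, Trace Method.

## 1. INTRODUCTION

Community detection asks for the hidden classes of the nodes of a network, given its edges. The standard test case is the binary symmetric SBM [1]. Here $n$ nodes are split into two halves, and edges appear independently, with probability $p=a\frac{\log n}{n}$ inside a half and $q=b\frac{\log n}{n}$ across. From the graph alone, the threshold for recovering the partition exactly is $(\sqrt a-\sqrt b)^2=2$ [2, 3].

Often some labels are known in advance. Saad and Nosratinia [4] determined how this and other kinds of side information move the threshold. Gaudio and Joshi [5] later reached such thresholds with spectral estimators.

SDP was shown to attain the threshold without side information by Hajek, Wu, and Xu [6] and by Bandeira [7], as conjectured in [2]. Esmaeili, Saad, and Nosratinia [8, Theorem 1] extended this result to partially revealed labels; see also [9, Theorem 7]. The proof in [8] constructs a dual certificate with an extra multiplier for the side information, and then estimates the terms that this multiplier creates. It also imports the bound $\|G-\mathbb E[G]\|=O(\sqrt{\log n})$ for the adjacency matrix $G$ from [6, Theorem 5]. That bound is derived from a convex comparison, symmetrization, Seginer's theorem, and Talagrand's inequality. Other routes to it go through [10] or [11]. The matrix Bernstein inequality gives only $O(\log n)$, which is too weak for this argument.

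This paper proves the theorem of [8] without quoting any of these results. For $a\ge b>0$ and erasure probability $\epsilon\in(0,1)$, the SDP is exact with probability $1-o(1)$ in both of the following regimes:

- $\log\epsilon=o(\log n)$ and $(\sqrt a-\sqrt b)^2>2$.
- $\log\epsilon=-(\beta+o(1))\log n$ with $\beta>0$, and $(\sqrt a-\sqrt b)^2+2\beta>2$.

Both thresholds are optimal by the converse in [4].

The simplification comes from two steps, which we have not found in earlier work. First, the revealed nodes are treated as one group, and by Jensen's inequality this group obeys the same tail bound as a single node. Second, any bound $\|G-\mathbb E[G]\|=o(\log n)$ is enough, and the bound $O((\log n)^{3/4})$ follows from looking at only the last two steps of a walk.

The other ingredients are known. The vector form of the SDP is that of Goemans and Williamson [12]. Comparing signed degrees with $\|G-\mathbb E[G]\|$ is the idea of the certificate in [6, 7], and Fei and Chen [13] already used that certificate within a primal argument. The exponential moment of a signed degree is a standard calculation; compare [2, 4]. Bounding a norm by closed walks, with first and repeated traversals counted separately, is the trace method as used by Füredi and Komlós [14].

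*Notation:* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-one vector, $\mathbf J=\mathbf 1\mathbf 1^T$, and $\mathbf I$ for the identity. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The relation $A\succeq0$ means that $A$ is symmetric positive semidefinite. Logarithms are natural.

## 2. DETECTION VIA SDP

Fix $a\ge b>0$, and let $n$ be even and large enough that $p\le1$. The true labels form a vector $X^*=(x_1,\dots,x_n)^T\in\{\pm1\}^n$ that is *balanced*, meaning $\mathbf 1^TX^*=0$. The matrix $G$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables, with mean $p$ if $x_i=x_j$ and mean $q$ otherwise. The side information $Y$ has entries $y_i=x_i$ (node $i$ is *revealed*) with probability $1-\epsilon$ and $y_i=0$ (node $i$ is *erased*) with probability $\epsilon$. The erasures are independent of each other and of $G$.

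A maximum likelihood estimate is obtained by maximizing $X^TGX$ over the balanced $X\in\{\pm1\}^n$ with $X^TY=Y^TY$. With $W\triangleq YY^T$, the relaxation studied in [8] is

$$
\begin{aligned}
\widehat Z_{SDP}=\ &\arg\max_Z\ \langle Z,G\rangle\\
&\text{subject to}\quad Z\succeq0,\qquad Z_{ii}=1,\ \ i\in[n],\\
&\phantom{\text{subject to}}\quad \langle Z,W\rangle=(Y^TY)^2,\qquad \langle Z,\mathbf J\rangle=0.
\end{aligned}
\tag{1}
$$

The matrix $Z^*\triangleq X^*X^{*T}$ is always feasible. We write $\widehat Z_{SDP}=Z^*$ for the event that it is the unique maximizer.

**Theorem 1** ([8])**.** *Suppose that*

$$
\begin{cases}
(\sqrt a-\sqrt b)^2>2 & \text{and } \log\epsilon=o(\log n),\quad\text{or}\\
(\sqrt a-\sqrt b)^2+2\beta>2 & \text{and } \log\epsilon=-(\beta+o(1))\log n,\ \ \beta>0.
\end{cases}
$$

*Then $\min_{X^*}\mathbb P(\widehat Z_{SDP}=Z^*)\ge1-o(1)$ as $n\to\infty$, where the minimum is over all balanced label vectors.*

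*Proof.* Partition $[n]$ into *groups*: each erased node is a group by itself, and the revealed nodes, if there are any, together form one group. Define the signed degree of a node $i$, and its average over a nonempty set $C$, by

$$
d_i\triangleq\sum_{j=1}^nG_{ij}x_ix_j,\qquad d_C\triangleq\frac1{|C|}\sum_{i\in C}d_i .
$$

Let $B\triangleq G-\mathbb E[G]$. The first lemma is deterministic.

**Lemma 1.** *If no node is erased, or if $d_C>\|B\|$ for every group $C$, then $\widehat Z_{SDP}=Z^*$.*

*Proof.* Let $Z\ne Z^*$ be feasible for (1). Since $Z\succeq0$ has unit diagonal, there are unit vectors $u_1,\dots,u_n$ with $Z_{ij}=x_ix_j\,u_i^Tu_j$. If $R$ is the set of revealed nodes, the last two constraints of (1) read

$$
\Big\|\sum_{i\in R}u_i\Big\|=|R|,\qquad \sum_{i=1}^nx_iu_i=0 .
$$

The first is the equality case of the triangle inequality, so the $u_i$ with $i\in R$ coincide. Thus $u_i$ is constant on each group. Since $Z\neq Z^*$, the $u_i$ are not all equal. In particular, no such $Z$ exists when no node is erased.

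Put $v_i\triangleq u_i-\frac1n\sum_ju_j$. These vectors are not all zero, and they take a common value $v_C$ on each group $C$. They satisfy $\sum_iv_i=0$ and, because $X^*$ is balanced, $\sum_ix_iv_i=0$. Hence the matrix $H\succeq0$ with entries $H_{ij}\triangleq x_ix_j\,v_i^Tv_j$ satisfies $\langle Z^*,H\rangle=\langle\mathbf J,H\rangle=0$. As $\mathbb E[G]=\frac{p-q}2Z^*+\frac{p+q}2\mathbf J-p\mathbf I$, we get

$$
\langle G,H\rangle=\langle B,H\rangle-p\operatorname{tr}H\le\|B\|\operatorname{tr}H=\|B\|\sum_i\|v_i\|^2 .
\tag{2}
$$

Therefore

$$
\begin{aligned}
\langle G,Z^*-Z\rangle
&\overset{(a)}{=}\frac12\sum_{i,j}G_{ij}x_ix_j\|v_i-v_j\|^2
=\sum_id_i\|v_i\|^2-\langle G,H\rangle\\
&\overset{(b)}{\ge}\sum_{C}|C|\,\big(d_C-\|B\|\big)\,\|v_C\|^2>0,
\end{aligned}
$$

where $(a)$ uses $1-u_i^Tu_j=\frac12\|v_i-v_j\|^2$, and $(b)$ uses (2) and collects the terms of each group. □

We now bound the two sides of the condition $d_C>\|B\|$. Set

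$$
k\triangleq\lceil\log n\rceil,\qquad K\triangleq np+4k,\qquad \tau\triangleq6K^{3/4}=O\big((\log n)^{3/4}\big).
$$

**Lemma 2.** $\mathbb P(\|B\|\ge\tau)\le1/n$.

*Proof.* A walk of length $t$ is a sequence $(i_0,\dots,i_t)$ in $[n]$ whose consecutive terms are distinct. Its step $s$ traverses the undirected edge $\{i_{s-1},i_s\}$. Give a step weight $p$ if no earlier step traversed its edge, and weight $\sqrt K$ otherwise. The weight of a walk is the product of the weights of its steps. Let $F_t$ be the total weight of all walks of length $t$, closed or not.

An edge traversed $r\ge1$ times contributes the factor $pK^{(r-1)/2}$ to the weight, and

$$
\big|\mathbb E[B_{ij}^{\,r}]\big|\le K^{-r/4}\cdot pK^{(r-1)/2}.
$$

Indeed, for $r=1$ the left side is zero. For $r\ge2$ it is at most $\mathbb E[B_{ij}^2]\le p$, because $|B_{ij}|\le1$, while the right side is at least $p$. Expand $\operatorname{tr}(B^{2k})$ as a sum over closed walks of length $2k$. Distinct edges are independent, and their multiplicities $r$ add up to $2k$, so

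$$
\mathbb E\big[\|B\|^{2k}\big]\le\mathbb E\big[\operatorname{tr}(B^{2k})\big]\le K^{-k/2}F_{2k}.
\tag{3}
$$

For $2\le t\le2k$, sort the walks of length $t$ by the step at which their last edge $\{i_{t-1},i_t\}$ is first traversed.

- *At step $t$.* Given the first $t-1$ steps, there are at most $n$ choices of $i_t$, and the last step has weight $p$. These walks contribute at most $np\,F_{t-1}$.
- *At step $t-1$.* Then $i_t=i_{t-2}$. Given the first $t-2$ steps, there are at most $n$ choices of $i_{t-1}$, and the last two steps have weights $p$ and $\sqrt K$. These walks contribute at most $np\sqrt K\,F_{t-2}$.
- *Earlier.* Given the first $t-2$ steps, the pair $(i_{t-1},i_t)$ is an orientation of one of their edges, which leaves at most $2(t-2)\le4k$ choices. Each of the last two steps has weight at most $\sqrt K$. These walks contribute at most $4kK\,F_{t-2}$.

Since $np\le K$ and $np\sqrt K+4kK\le K^2$, it follows that

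$$
F_t\le KF_{t-1}+K^2F_{t-2}.
$$

Starting from $F_0=n$ and $F_1\le nK$, induction gives $F_t\le n(2K)^t$ for $t\le 2k$. By (3) and Markov's inequality,

$$
\mathbb P(\|B\|\ge\tau)\le n\left(\frac{2K^{3/4}}{\tau}\right)^{2k}=n\,9^{-k}\le\frac1n .
$$

□

**Lemma 3.** *Let $\gamma\triangleq\frac12(\sqrt a-\sqrt b)^2$ and $\theta\triangleq\frac12\log\frac ab\ge0$. For every fixed nonempty $C\subseteq[n]$,*

$$
\mathbb P(d_C\le\tau)\le e^{1+\theta\tau}\,n^{-\gamma}.
$$

*Proof.* Each $d_i$ is a $\mathrm{Binom}(\frac n2-1,p)$ variable minus an independent $\mathrm{Binom}(\frac n2,q)$ variable. Using $pe^{-\theta}=qe^{\theta}=\sqrt{pq}$ and $1+s\le e^s$,

$$
\mathbb E[e^{-\theta d_i}]=(1-p+\sqrt{pq})^{\frac n2-1}(1-q+\sqrt{pq})^{\frac n2}\le e^{\,p-\frac n2(\sqrt p-\sqrt q)^2}\le e\,n^{-\gamma}.
$$

By Jensen's inequality, $e^{-\theta d_C}\le\frac1{|C|}\sum_{i\in C}e^{-\theta d_i}$. Hence $\mathbb E[e^{-\theta d_C}]\le e\,n^{-\gamma}$ as well, regardless of the dependence among the $d_i$. Markov's inequality finishes the proof. □

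Now condition on $Y$. This fixes the groups and does not change the law of $G$. Let $m$ be the number of erased nodes. If $m=0$, the SDP is exact by Lemma 1. Otherwise there are at most $m+1\le2m$ groups. In either case, Lemmas 1–3 and the union bound give

$$
\mathbb P(\widehat Z_{SDP}\ne Z^*\mid Y)\le\frac1n+2m\,e^{1+\theta\tau}n^{-\gamma}.
\tag{4}
$$

Since $\mathbb E[m]=\epsilon n$ and $\tau=o(\log n)$,

$$
\mathbb P(\widehat Z_{SDP}\ne Z^*)\le\frac1n+\epsilon\,n^{1-\gamma+o(1)},
\tag{5}
$$

where the right side does not depend on $X^*$. The two cases of the theorem follow:

- If $\log\epsilon=o(\log n)$, the last term of (5) is $n^{1-\gamma+o(1)}$. It tends to zero when $(\sqrt a-\sqrt b)^2>2$.
- If $\log\epsilon=-(\beta+o(1))\log n$, that term is $n^{1-\gamma-\beta+o(1)}$. It tends to zero when $(\sqrt a-\sqrt b)^2+2\beta>2$. □

**Remark 1.** In [8] the minimum is written over the balanced label vectors that agree with $Y$, a condition that the true labels always meet. The bound (4) holds for every $Y$ and every balanced $X^*$ that agrees with it, and depends on them only through $m$. So the worst case over $X^*$ may be taken either before or after averaging over the erasures. The proof also covers the boundary case $a=b$, $\beta>1$, in which $\theta=\gamma=0$.

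**Remark 2.** The side-information multiplier in [8] leads to a term $V^TWV$, which enters an infimum over all unit vectors $V\perp X^*$. The bound $V^TWV<\sqrt{\log n}$ of [8, Lemma 3] concerns one fixed $V$. It is not uniform, because the supremum over these vectors equals $m(n-m)/n$. No such term arises here, since Lemma 1 handles all feasible matrices at once.
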